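# A Degree-Four Relaxation with Exponentially Small Duality Gap for Synchronization over the Special Euclidean Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SE-Sync algorithm certifies maximum-likelihood pose estimates through a semidefinite relaxation that is exact below an instance-dependent noise threshold. We ask what can be certified when the noise level $\sigma$ is fixed and the map grows. For $n$ poses on a lattice filling a $C^1$ domain in two or three dimensions, we prove that the degree-four moment relaxation has expected duality gap at most $Cne^{-c/\sigma^2}$. This holds for every $n$ and every $\sigma$ below a constant. A simple rounding comes within the same bound of the maximum-likelihood estimate, both in cost and in squared orientation error. With probability $1-Cne^{-c/\sigma^2}$ the relaxation is exact. In contrast, on large maps the SE-Sync relaxation has expected gap at least $c\sigma^4n$ in the plane and $c\sigma^8n$ in space. The key step is a degree-four sum-of-squares proof of the geometric rigidity theorem of Friesecke, James and Müller. It also gives a deterministic, size-independent optimality guarantee on irregular maps.

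## 1 Introduction

A robot that acts on a map should be able to tell whether the optimizer that produced it has failed. Since maps grow while sensors stay the same, such a test is most useful if the noise it tolerates does not shrink with the map.

The underlying problem is to estimate poses in $\mathrm{SE}(d)$ from noisy relative measurements. Rosen, Carlone, Bandeira and Leonard [1], building on [2], solve a semidefinite relaxation of its maximum-likelihood formulation and obtain a certificate whenever that relaxation is exact. In their noisiest lattice experiments exactness is lost. Local search still performs well there, but its output cannot be certified. We show that on large lattices the relaxation has a gap of its own, and that the next level of the moment hierarchy removes all but an exponentially small part of it.

**Related Work.** Exactness at sufficiently small noise is proved in [1] and, for a sparse variant, in [3]. Explicit conditions are known for rotation averaging [4] and planar pose graphs [5]. They are expressed through spectral gaps, which close as the map grows. Near-optimal results for random noise are known on complete graphs without translations [6]. The moment hierarchy [7] has been applied to planar SLAM [9] and to elasticity [10, 11]. We know of no earlier size-independent guarantee for it on pose graphs, and of no earlier sum-of-squares proof of rigidity.

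Several ideas come from elsewhere. Our rigidity proof follows the outline of [12], uses the pseudo-expectation formalism of [8], and replaces truncation by a version of the bilinear BMO estimate of [15]. The use of rigidity to prove that elastic equilibria with small strain are unique is due to John [13] and to Spector and Spector [14]. We also use the compactness method of [16], and variance estimates for correctors in the spirit of [17]. Our lower bound is suggested by Nash's corrugations [18] and by the buckling of disordered membranes [19].

**Contribution.** Theorem 1 shows that geometric rigidity holds in degree four. Theorem 2 turns this into a deterministic bound on the duality gap of any map that fills a region. Theorem 3, our main result, treats the noise model of [1] at a fixed noise level. Theorem 4 shows that the SE-Sync relaxation cannot match it. Proofs are in the appendices.

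## 2 Problem formulation

Throughout, $d\in\{2,3\}$, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the $\ell^2$ norm over edges. We are given a connected directed graph on $n$ nodes, without parallel edges. Each edge $e=(i,j)$ carries a measurement $(\tilde t_e,\tilde R_e)\in\mathrm{SE}(d)$ and weights $\kappa_e,\tau_e>0$. For a quantity $y$ on the nodes we write $\Delta y_e=y_j-y_i$.

**Problem 1 (Maximum-likelihood estimation).**
$$p^*_{\rm MLE}=\min_{R_i\in\mathrm{SO}(d),\ t_i\in\mathbb R^d}J(R,t),\qquad J=\sum_e\kappa_e|R_j-R_i\tilde R_e|^2+\tau_e|\Delta t_e-R_i\tilde t_e|^2 .$$

Fix a bounded connected Lipschitz domain $\Omega\subset\mathbb R^d$ and a number $h\ge1$.

**Definition 1 (Solid map).** The graph, together with points $p_1,\dots,p_n\in\mathbb R^d$, is a *solid map* at scale $s\ge1$ if:

- the Hausdorff distance between $\{p_i\}$ and $s\Omega$ is at most $h$, and each unit ball contains at most $h$ of the points;
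- every edge has $|\Delta p_e|\le h$ and $\kappa_e,\tau_e\in[1/h,h]$;
- any two nodes with $|p_i-p_j|\le3h$ are joined by a path of at most $h^2$ edges, ignoring directions.

Thus degrees are bounded and $n\asymp s^d$. The constants $c,C,\sigma_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\Omega$ and $h$.

**Definition 2 (Lattice model).** The nodes $p_i$ and the edges are those of the closed unit cubes of $\mathbb Z^d$ that meet $s\Omega$. Each edge points in a positive coordinate direction $\mathbf e_k$. The true poses are $(p_i,\underline R_i)$, with arbitrary $\underline R_i\in\mathrm{SO}(d)$. As in [1],
$$\tilde t_e=\underline R_i^{\mathsf T}\Delta p_e+t^\epsilon_e,\qquad \tilde R_e=\underline R_i^{\mathsf T}\underline R_jR^\epsilon_e .$$
The noise terms are independent, $t_e^\epsilon\sim\mathcal N(0,\sigma^2I)$, and $R_e^\epsilon$ has density proportional to $\exp(\sigma^{-2}\operatorname{tr}R)$. We scale the objective so that $\kappa_e=\tau_e=1$.

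Any two points of $s\Omega$ are joined inside it by a curve of length comparable to their distance. Hence graph distance is comparable to Euclidean distance, and the lattice model is solid for some $h=h(\Omega)$. For small $\sigma$ we have $\mathbb E\,p^*_{\rm MLE}\asymp\sigma^2n$. The true poses give the upper bound, and the rotation errors around unit squares give the lower bound.

## 3 Forming the relaxation

For arbitrary real matrices $R_i$, the minimizing translations $t(R)$ can be chosen linear in $R=(R_1\cdots R_n)$. Then $J(R,t(R))=\operatorname{tr}(\tilde QR^{\mathsf T}R)$ for the data matrix $\tilde Q$ of [1]. This holds for any number of rows of $R$.

**Problem 2 (SE-Sync relaxation).** $p^*_{\rm SDP}=\min\{\operatorname{tr}(\tilde QZ): Z\succeq0,\ Z_{ii}=I_d\}$.

Now regard the entries of the $R_i$ as indeterminates. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most four such that:

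- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le2$;
- $\tilde{\mathbb E}[gq]=0$ whenever $\deg(gq)\le4$ and $g$ is an entry of $R_i^{\mathsf T}R_i-I$, $R_iR_i^{\mathsf T}-I$ or $\operatorname{cof}R_i-R_i$.

Here $\operatorname{cof}$ is the cofactor matrix. Evaluation at a point of $\mathrm{SO}(d)^n$ is a pseudo-expectation.

**Problem 3 (Degree-four relaxation).** $p^*_4=\min_{\tilde{\mathbb E}}\tilde{\mathbb E}\operatorname{tr}(\tilde QR^{\mathsf T}R)$.

This is a semidefinite program of order $O(n^2)$, and $p^*_{\rm SDP}\le p^*_4\le p^*_{\rm MLE}$. It uses only the measurements and weights, and needs no knowledge of $p$ or $\Omega$. Its strength comes from the following inequality.

**Theorem 1 (Rigidity in degree four).** *On a solid map, let $\bar R=\frac1n\sum_iR_i$. For every pseudo-expectation and all vectors $t_i$ of polynomials of degree at most one,*
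$$\tilde{\mathbb E}\sum_i|R_i-\bar R|^2\ \le\ C\,\tilde{\mathbb E}\sum_e\Big(|\Delta R_e|^2+|\Delta t_e-R_i\Delta p_e|^2\Big).$$

The analogous statement for Problem 2 is false. That problem allows the map to be rolled onto a cylinder of radius $s$ in $\mathbb R^{d+1}$. The left side is then of order $n$, and the sum on the right is $O(n/s^2)$.

## 4 The algorithm

### 4.1 Ensuring optimality

For any estimate $\hat x=(\hat t,\hat R)$, define
$$a_e=\Delta\hat t_e,\qquad N_e=I-\hat R_i\tilde R_e\hat R_j^{\mathsf T},\qquad f_e=a_e-\hat R_i\tilde t_e,\qquad\beta_e=|N_e|+|f_e|+|a_e-\Delta p_e| .$$
For matrices $X_i$ and vectors $v_i$, put
$$\mathcal L(X,v)=\sum_e\kappa_e\langle\Delta X_e,N_e\rangle+\tau_e(\Delta v_e-X_ia_e)\cdot f_e .$$
For $z=(\omega,v)$ with every $\omega_i$ skew-symmetric, $2\mathcal L(z)$ is the first variation of $J$ at $\hat x$. Write $(Dz)_e=(\omega_i,\omega_j,\Delta v_e)$ and
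$$\eta=\sup\Big\{\mathcal L(z):\sum_i\omega_i=0,\ \|Dz\|\le1\Big\},\qquad\Gamma(\hat x)=\eta^2+\sum_{e:\ \beta_e>\delta_0}\beta_e^2 .$$

**Theorem 2.** *There is $\delta_0=\delta_0(\Omega,h)>0$ with the following property. On a solid map with arbitrary measurements, let $\hat x$ be any estimate, $S_i=R_i\hat R_i^{\mathsf T}$ and $M=\frac1n\sum_iS_i$. Then every pseudo-expectation satisfies*
$$\tilde{\mathbb E}\operatorname{tr}(\tilde QR^{\mathsf T}R)\ \ge\ J(\hat x)+c\,\tilde{\mathbb E}\sum_i|S_i-M|^2-C\,\Gamma(\hat x).\tag{1}$$

In particular, if a critical point has all $\beta_e\le\delta_0$, then Problem 3 is exact and that point is the unique global minimizer up to a rigid motion. The points $p_i$ need not be the true positions. They can be the $\hat t_i$, when these form a solid map.

### 4.2 Rounding the solution

**Algorithm 1.**

1. Solve Problem 3 and set $Z_{ki}=\tilde{\mathbb E}[R_k^{\mathsf T}R_i]$.
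2. For each node $k$, form the estimate whose $i$-th rotation is a nearest rotation to $Z_{ki}$, with optimal translations.
3. Return the cheapest of these estimates, $x^{\rm out}$, together with $p_4^*$.

On every input, $J(x^{\rm out})-p_4^*$ is a certified bound on suboptimality. Define
$$\mathrm{Err}=J(x^{\rm out})-p^*_4+\max_{x^*}\min_{O\in\mathrm{SO}(d)}\sum_i|R_i^{\rm out}-OR_i^*|^2,$$
where $x^*$ ranges over the minimizers of Problem 1. If $\mathrm{Err}=0$, the relaxation is exact, the minimizer is unique up to a rigid motion, and the algorithm returns it.

**Corollary 1.** *On a solid map, $\mathrm{Err}\lesssim\Gamma(\hat x)+\sqrt{\Gamma(\hat x)J(\hat x)}$ for every estimate $\hat x$.*

### 4.3 Performance at a fixed noise level

**Theorem 3.** *Consider the lattice model with any $s\ge1$ and $\sigma\le\sigma_0$.*

*(i) If $\Omega$ has $C^1$ boundary, then*
$$\mathbb E\,\mathrm{Err}\le Cne^{-c/\sigma^2}\qquad\text{and}\qquad\mathbb P(\mathrm{Err}=0)\ge1-Cne^{-c/\sigma^2}.$$

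*(ii) For any Lipschitz $\Omega$, such as a cube,*
$$\mathbb E[p^*_{\rm MLE}-p^*_4]\le C\big(ne^{-c/\sigma^2}+\sigma^2s^{d-1}\big).$$

So in case (i) the certified error per pose is smaller than every power of $\sigma$, uniformly in $n$. The relaxation is exact with high probability on maps of up to $e^{c/(2\sigma^2)}$ poses.

**Theorem 4.** *In the lattice model with Lipschitz $\Omega$, if $\sigma\le\sigma_0$ and $s\ge C\sigma^{-2d/(4-d)}$, then*
$$\mathbb E[p^*_{\rm MLE}-p^*_{\rm SDP}]\ge c\,\sigma^{8/(4-d)}\,n .$$

## 5 Conclusion

Second moments allow a large map to wrinkle into extra dimensions, which costs SE-Sync a gap polynomial in the noise. Fourth moments enforce rigidity and reduce the gap to $e^{-c/\sigma^2}$ per pose.

The results have limits. We do not prove exactness for fixed $\sigma$ as $n\to\infty$, nor that the rates in Theorems 3 and 4 are sharp. The constants are not explicit, and the random-noise results concern lattices. Problem 3 has polynomial size, but a practical solver for it remains to be found.

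## Appendix A. Proof of Theorem 1

We use three elementary rules.

**(P1)** The form $\tilde{\mathbb E}[qq']$ is a semi-inner product on polynomials of degree at most two. Expanding in an orthogonal basis, any inequality between quadratic forms of real functions remains valid under $\tilde{\mathbb E}$ for functions with values in these polynomials. This covers $L^2$ operator bounds and the Poincaré and Korn inequalities.

**(P2)** A nonnegative polynomial of degree at most two is a sum of squares. So a product of two of them has nonnegative pseudo-expectation. In particular, $0\le a\le b$ implies $\tilde{\mathbb E}a^2\le\tilde{\mathbb E}b^2$ for such polynomials.

**(P3)** If $b$ is a fixed bilinear map and $X,Y$ have degree at most one, then $\tilde{\mathbb E}|b(X,Y)|^2\lesssim\tilde{\mathbb E}|X|^2|Y|^2\le\tilde{\mathbb E}(|X|^4+|Y|^4)$. Also $\tilde{\mathbb E}[|R_i|^2a]=d\,\tilde{\mathbb E}a$ when $\deg a\le2$.

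Below, $R(x)$ is a field equal to one of the $R_i$ on each of finitely many pieces. A subscript $I$ denotes the mean over a set $I$.

### A.1 A fourth-moment bound

On $Q=[0,1]^d$, let $P_N$ and $P_D$ be the row-wise orthogonal projections onto $\nabla H^1(Q)$ and $\nabla H_0^1(Q)$.

**Lemma 1.** *If $g$ is a fixed linear combination of $R$, $P_NR$ and $P_DR$, then $\tilde{\mathbb E}\int_Q|g|^4\lesssim\tilde{\mathbb E}\int_Q|g|^2$.*

*Proof.* Reflect the $k$-th component of a vector field oddly in $x_k$ and evenly in the other variables. This identifies $P_N$ with the periodic projection onto gradients. The opposite parities do the same for $P_D$. That projection is a Calderón–Zygmund operator.

The usual proof that such operators map $L^\infty$ to BMO [22] gives the following. For each dyadic cube $I$ there is a measure $\nu_I$ of bounded mass such that, for all real values of the indeterminates,
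$$\frac1{|I|}\int_I|g-g_I|^2\le\int|R|^2\,d\nu_I.\tag{2}$$
Indeed, use $L^2$ boundedness for the part of $R$ on $3I$. For the rest, use Cauchy–Schwarz with the weight $\operatorname{side}(I)\,|y-x_I|^{-d-1}$, where $x_I$ is the centre of $I$. Also $|g_Q|^2\lesssim\int|R|^2$.

It suffices to treat one entry of $g$. Let $g_k$ be its dyadic martingale, with $g_{-1}=0$. Put $\gamma_k=g_k-g_{k-1}$ and $V=\sum_{k\le m}\gamma_k^2$. Then
$$\int V^2=\sum_{k\le m}\ \sum_{I\text{ of level }k}|I|\,\gamma_k(I)^2\Big(\gamma_k(I)^2+\frac2{|I|}\int_I(g_m-g_I)^2\Big).$$
Apply (2) to $I$ and to its parent. This bounds the bracket by $\int|R|^2d\nu$ for a measure $\nu$ of bounded mass. So (P2) and (P3) give $\tilde{\mathbb E}\int V^2\lesssim\tilde{\mathbb E}\int g^2$.

Next,
$$g_k^4-g_{k-1}^4-4g_{k-1}^3\gamma_k=\gamma_k^2(6g_k^2-8g_k\gamma_k+3\gamma_k^2),$$
and the last bracket is at most $10g_k^2+7\gamma_k^2$. We have $\int g_{k-1}^3\gamma_k=0$ and $\int\gamma_k^2g_m^2=\int\gamma_k^2g_k^2+\int\gamma_k^2(g_m-g_k)^2$. Summing over $k$ and using (P2),
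$$\tilde{\mathbb E}\int g_m^4\le\tilde{\mathbb E}\int(10g_m^2V+7V^2)\le\tfrac12\tilde{\mathbb E}\int g_m^4+57\,\tilde{\mathbb E}\int V^2 .$$
Finally let $m\to\infty$. The coefficient functions of $g$ lie in $L^4$, so their martingales converge there. ∎

### A.2 An interior estimate

**Lemma 2.** *Let $Q$ be a cube and $B$ the concentric ball of radius $\operatorname{side}(Q)/8$. Let $u\in H^1(Q)$ take values in vectors of polynomials of degree at most one. Then*
$$\tilde{\mathbb E}\int_B|R-R_B|^2\lesssim\mathcal E:=\tilde{\mathbb E}\int_Q|\nabla u-R|^2 .$$

*Proof.* Scale to the unit cube and put $G=R-P_NR$. Then $\tilde{\mathbb E}\int|G|^2\le\mathcal E$, and Lemma 1 gives $\tilde{\mathbb E}\int|G|^4\lesssim\mathcal E$.

*Step 1: $R$ is close to a harmonic gradient.* The field $R-G$ is a gradient in $L^4$. Its cofactor matrix is therefore divergence-free (Piola's identity), so $P_D\operatorname{cof}(R-G)=0$. Also $\tilde{\mathbb E}|\operatorname{cof}R-R|^2=0$. Hence
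$$\tilde{\mathbb E}\int|P_DR|^2\le\tilde{\mathbb E}\int|\operatorname{cof}R-\operatorname{cof}(R-G)|^2\lesssim\tilde{\mathbb E}\int(|G|^2+|G|^4)\lesssim\mathcal E .$$
The middle step uses (P3) and the fact that $\operatorname{cof}$ is linear or quadratic.

Let $F=P_NR-P_DR$, which is the gradient of a harmonic map, and let $g=R-F=G+P_DR$. By Lemma 1 again, and then by expanding $F=R-g$,
$$\tilde{\mathbb E}\int(|g|^2+|g|^4)\lesssim\mathcal E,\qquad\tilde{\mathbb E}\int|F^{\mathsf T}F-I|^2\lesssim\mathcal E.\tag{3}$$

*Step 2: a quartic estimate.* Take $0\le\chi\in C_c^\infty(Q)$ with $\chi=1$ on $2B$. Since $F$ is harmonic,
$$q:=\int\chi|\nabla F|^2=\tfrac12\int(\operatorname{div}\nabla\chi)\operatorname{tr}(F^{\mathsf T}F-I).$$
So $\tilde{\mathbb E}q^2\lesssim\mathcal E$ by (3). Put $A=F_B$ and $H=F-A$. Interior estimates for harmonic functions give $|H(x)|^2\le Cq$ for $x\in B$. By (P2),
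$$\tilde{\mathbb E}|H(x)|^4\lesssim\mathcal E\qquad(x\in B).\tag{4}$$

*Step 3: linearization.* The field $A^{\mathsf T}H$ is a gradient with mean zero on $B$, and
$$2\operatorname{sym}(A^{\mathsf T}H)=(F^{\mathsf T}F-I)-H^{\mathsf T}H+(I-A^{\mathsf T}A).$$
The last term is constant in $x$. So Korn's inequality on $B$, with (3) and (4), gives $\tilde{\mathbb E}\int_B|A^{\mathsf T}H|^2\lesssim\mathcal E$.

Now $R=A+H+g$, and the constraint $RR^{\mathsf T}=I$ gives
$$\tilde{\mathbb E}|H|^2=\tilde{\mathbb E}|R^{\mathsf T}H|^2\lesssim\tilde{\mathbb E}\big(|A^{\mathsf T}H|^2+|H|^4+|g|^4\big).$$
Integrating over $B$ yields $\tilde{\mathbb E}\int_B|R-A|^2\lesssim\mathcal E$. ∎

### A.3 From cubes to the map

Choose Whitney balls $B_k$ whose concentric halves cover $s\Omega$. Take their radii to be a small fixed multiple of the distance to the boundary, so that the associated cubes lie in $s\Omega$ and have bounded overlap. Every real $f\in L^2$ satisfies
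$$\int_{s\Omega}|f-f_{s\Omega}|^2\lesssim\sum_k\int_{B_k}|f-f_{B_k}|^2.\tag{5}$$
To see this, take a subordinate partition of unity $\theta_k$ and let $\tilde f=\sum\theta_kf_{B_k}$. Then $\tilde f-f=\sum\theta_k(f_{B_k}-f)$ and $\nabla\tilde f=\sum\nabla\theta_k\,(f_{B_k}-f)$. Now apply the scale-invariant weighted Poincaré inequality on Lipschitz domains [20],
$$\int|\tilde f-\tilde f_{s\Omega}|^2\lesssim\int\operatorname{dist}(x,\partial(s\Omega))^2|\nabla\tilde f|^2 .$$
By (5), (P1) and Lemma 2,
$$\tilde{\mathbb E}\int_{s\Omega}|R-R_{s\Omega}|^2\lesssim\tilde{\mathbb E}\int_{s\Omega}|\nabla u-R|^2.\tag{6}$$

Let $i(x)$ be a node nearest to $x$, and set $R(x)=R_{i(x)}$. Let $\chi_i$ be a uniformly Lipschitz partition of unity on $s\Omega$, with $\chi_i$ supported within distance $2h$ of $p_i$. Put $A_i(x)=t_i+R_i(x-p_i)$ and $u=\sum\chi_iA_i$. Then
$$\nabla u-R=\sum_i(A_i-A_{i(x)})\otimes\nabla\chi_i+\sum_i\chi_i(R_i-R_{i(x)}).$$
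On an edge, $A_j-A_i=(\Delta t_e-R_i\Delta p_e)+\Delta R_e(x-p_j)$. Summing along the short paths of Definition 1 shows that the right side of (6) is at most a constant times the right side of Theorem 1.

Conversely, each $p_i$ lies within $h+1$ of all points of a subset of $s\Omega$ of measure at least $c$. On that subset, $i(x)$ is joined to $i$ by a short path. Hence
$$\sum_i|R_i-\bar R|^2\le\sum_i|R_i-R_{s\Omega}|^2\lesssim\int|R-R_{s\Omega}|^2+\sum_e|\Delta R_e|^2 .$$
This proves Theorem 1. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

The $S_i$ satisfy the same constraints as the $R_i$. Let $t=t(R)$ and $\rho_e=\Delta t_e-S_ia_e$, and put
$$\mu_i=\tilde{\mathbb E}|S_i-M|^2,\quad U=\sum_i\mu_i,\quad\mathcal E=\tilde{\mathbb E}\sum_e\big(\kappa_e|\Delta S_e|^2+\tau_e|\rho_e|^2\big),\quad b=\delta_0^{-1}\sum_{\beta_e>\delta_0}\beta_e^2 .$$
Since $\mu_i\le4d$, for $\delta_0\le1$ we have
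$$\sum_e(\beta_e+\beta_e^2)(\mu_i+\mu_j+U/n)\lesssim\delta_0U+b.\tag{7}$$

Apply Theorem 1 to the $S_i$ and the translations $t_i-M(\hat t_i-p_i)$. The translational term on edge $e$ is $\rho_e+(S_i-M)(a_e-\Delta p_e)$. So (7) gives, for small $\delta_0$,
$$U\lesssim\mathcal E+b.\tag{8}$$

The residuals of $(R,t)$ are $(\Delta S_e+S_iN_e)\hat R_j$ and $\rho_e+S_if_e$. Expand their squares and split $S_i=M+(S_i-M)$. This gives
$$\tilde{\mathbb E}J-J(\hat x)=\mathcal E+2\mathcal L(X,v)+2\tilde{\mathbb E}\sum_e\Big(\kappa_e\langle\Delta S_e,(S_i-M)N_e\rangle+\tau_e\rho_e\cdot(S_i-M)f_e\Big),$$
where $X_i=\tilde{\mathbb E}[M^{\mathsf T}(S_i-M)]$ and $v_i=\tilde{\mathbb E}[M^{\mathsf T}(t_i-M\hat t_i)]$. By Cauchy–Schwarz and (7), the last term is at least $-\mathcal E/4-C(\delta_0U+b)$. We split $\mathcal L(X,v)$ into two parts.

*Symmetric part.* Let $Y_i=\tilde{\mathbb E}[(S_i-M)^{\mathsf T}(S_i-M)]$, so that $|Y_i|\le\mu_i$, and let $\bar Y$ be the mean of the $Y_i$. The constraint $S_i^{\mathsf T}S_i=I$ and the identity $\sum_iX_i=0$ give $2\operatorname{sym}X_i=\bar Y-Y_i$. By (7), $|\mathcal L(\operatorname{sym}X,0)|\lesssim\delta_0U+b$.

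*Skew part.* We have $|X_i|^2\le d\mu_i$ and $\Delta v_e=\tilde{\mathbb E}[M^{\mathsf T}\rho_e]+X_ia_e$. So $\|D(\operatorname{skew}X,v)\|^2\lesssim\mathcal E+b$ by (7) and (8). As $\sum_i\operatorname{skew}X_i=0$,
$$2|\mathcal L(\operatorname{skew}X,v)|\le\mathcal E/4+C(\eta^2+b).$$

Altogether, $\tilde{\mathbb E}J-J(\hat x)\ge\mathcal E/2-C(\delta_0U+b+\eta^2)$. By (8), this proves (1) once $\delta_0$ is small. ∎

For the corollary, take an optimal $\tilde{\mathbb E}$. Then (1) gives $J(\hat x)-p_4^*\lesssim\Gamma$. Since $p_4^*\le J(\hat x)$, it also gives $U\lesssim\Gamma$. Moreover
$$|Z_{ki}-\hat R_k^{\mathsf T}\hat R_i|^2=|\tilde{\mathbb E}[S_k^{\mathsf T}(S_i-S_k)]|^2\lesssim\mu_i+\mu_k .$$
For a node $k$ with $\mu_k\le U/n$, the rounded rotations are therefore within total squared distance $C\Gamma$ of the $\hat R_k^{\mathsf T}\hat R_i$.

Pair these rotations with the translations $\hat R_k^{\mathsf T}\hat t_i$. Since $|\tilde t_e|\le h+\beta_e$, the residual vector differs from that of the rotated $\hat x$ by at most $C\sqrt\Gamma$. Hence $J(x^{\rm out})\le J(\hat x)+C\Gamma'$, where $\Gamma'=\Gamma+\sqrt{\Gamma J(\hat x)}$.

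Finally apply (1) to evaluation at $x^{\rm out}$ and at any minimizer $x^*$. Both are within squared distance $C\Gamma'$ of a rotated copy of $\hat R$. ∎

## Appendix C. Proof of Theorem 3

We construct an estimate with small $\Gamma$. It is used only in the analysis.

### C.1 A truncated system

The substitution $R_i\mapsto R_i\underline R_i^{\mathsf T}$ preserves all three problems and the law of the noise. So we may assume $\underline R_i=I$. Then $\tilde R_e=\exp\xi_e^\rho$ and $\tilde t_e=\mathbf e_k+\xi_e^\tau$. Write $\xi_e=(\xi_e^\rho,\xi_e^\tau)$.

Whenever the angle of $\xi^\rho_e$ exceeds 1, resample it from its law conditioned on having angle at most 1. Call the result $\xi^\circ$. Its entries are independent and centred, and $\mathbb P(\xi_e\ne\xi_e^\circ)\lesssim e^{-c/\sigma^2}$.

For small $\sigma$, the negative log-density of $\xi^\circ$ has Hessian at least $c\sigma^{-2}I$ on a convex set. The leading term is $2\sigma^{-2}(1-\cos(\text{angle}))$, and Haar measure contributes a bounded Hessian. Hence every 1-Lipschitz function $F$ of $\xi^\circ$ satisfies [21]
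$$\mathbb P(|F-\mathbb EF|>\lambda)\le2e^{-c\lambda^2/\sigma^2}.\tag{9}$$

For $z=(\omega,v)$, let $\hat x(z)$ have poses $(p_i+v_i,\exp\omega_i)$. Put $u=Dz$ and
$$(Bu)_e=(\Delta\omega_e,\ \Delta v_e-\omega_i\mathbf e_k),\qquad\mathcal A(z,z')=\langle BDz,BDz'\rangle .$$
Applying Theorem 1 to the poses $\hat x(\epsilon z)$ and letting $\epsilon\to0$ gives the Korn inequality
$$\|Dz\|^2\lesssim\mathcal A(z,z)+n|\bar\omega|^2,\tag{10}$$
where $\bar\omega$ is the mean of the $\omega_i$.

At $\hat x(z)$ we can write $\mathcal L(z')=\langle\Phi(u,\xi),Dz'\rangle$. Here $\Phi_e$ is a smooth function of $(u_e,\xi_e)$ of at most quadratic growth, and
$$\Phi=B^*(Bu-\xi)+\Psi,\qquad\Psi_e=O(|(u_e,\xi_e)|^2).$$
Fix a small constant $\delta$. Multiply $\Psi_e$ by a smooth cutoff equal to 1 for $|(u_e,\xi_e)|\le\delta$ and to 0 beyond $2\delta$. This gives $\Psi^\circ$, with Lipschitz constant $C\delta$, and a corresponding $\Phi^\circ$.

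Let $\mathcal U$ be any subspace on which $\|u\|\lesssim\|Bu\|$. For small $\delta$, the contraction principle gives a unique solution of
$$u\in\mathcal U,\qquad\Phi^\circ(u,\xi^\circ)\perp\mathcal U.\tag{11}$$
It vanishes at $\xi^\circ=0$ and is $C$-Lipschitz in $\xi^\circ$. Along directions orthogonal to $B\mathcal U$ it is $C\delta$-Lipschitz.

Suppose that a solution restricts to $u=Dz$ on the map and satisfies
$$\mathbb E|u_e|^2\lesssim\sigma^2\quad\text{for every edge.}\tag{12}$$
Call $e$ *bad* if $\xi_e\ne\xi_e^\circ$ or $|(u_e,\xi_e)|>\delta$. By (9), for $\sigma\le\sigma_0$ each edge is bad with probability at most $Ce^{-c/\sigma^2}$, and $u_e$ has bounded moments. On the other edges, $\Phi=\Phi^\circ$ and $\beta_e\le C\delta\le\delta_0$. Therefore
$$\Gamma(\hat x(z))\lesssim(\eta^\circ)^2+\sum_{e\text{ bad}}(1+|u_e|+|\xi_e|)^4,\tag{13}$$
where $\eta^\circ$ is defined like $\eta$, with $\Phi^\circ$ in place of $\Phi$. The sum has expectation at most $Cne^{-c/\sigma^2}$.

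### C.2 The periodic solution

Embed the map in a larger discrete torus, and extend the noise independently. Let $\mathcal U$ consist of the fields $(\omega_i,\omega_j,\Delta v_e+H\mathbf e_k)$, where $\omega$ and $v$ are periodic, $\sum\omega_i=0$, and $H$ is any matrix.

Then $\|u\|\lesssim\|Bu\|$ on $\mathcal U$. Indeed, the constant $H$ is orthogonal to the mean-zero terms. For those terms, the Fourier transform shows that the symmetric part of the forward-difference gradient of $v$ carries at least half of its squared norm.

Let $u^\infty$ solve (11) on this space, and put $\Phi^\infty=\Phi^\circ(u^\infty,\xi^\circ)$. By uniqueness, the law of $u^\infty$ is invariant under shifts. Since $\|u^\infty\|\lesssim\|\xi^\circ\|$, (12) holds. On the map, $u^\infty=Dz^\infty$ with $z^\infty=(\omega,v+Hp)$.

For all periodic $z'$ we have $\langle\Phi^\infty,Dz'\rangle=\langle A^\infty,\sum\omega'_i\rangle$. The multiplier $A^\infty$ is the sum of the two rotational components of $\Phi^\infty$ over all edges, divided by the number of torus nodes. For $z'$ defined on the map, set
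$$\ell(z')=\langle\Phi^\infty,Dz'\rangle_{\rm map}-\Big\langle A^\infty,\sum_i\omega'_i\Big\rangle .$$

Fix a node $x$. Let $\|\cdot\|_r$ be the $\ell^2$ norm over edges with an endpoint in $B_r(x)$. Let $\|\ell\|_{*,r}$ be the supremum of $\ell(z')$ over $z'$ supported in $B_r(x)$ with $\|Dz'\|\le1$. Write $\|\ell\|_*$ when there is no restriction on the support.

**Lemma 3.** *For $r\ge1$, $\mathbb E\|\ell\|_{*,r}^2\lesssim\sigma^2r^{d-1}$. Also $\mathbb E\|\ell\|_*^2\lesssim\sigma^2s^{d-1}$.*

*Proof.* Call a node interior if all its $2d$ lattice edges belong to the map. Only $O(r^{d-1})$ nodes of $B_r(x)$ are not interior. The functional $\ell$ vanishes on fields supported on interior nodes. So $\|\ell\|_{*,r}^2=\sum_m\ell(z_m)^2$ for $O(r^{d-1})$ deterministic fields $z_m$ with $Dz_m$ orthonormal. Each $\ell(z_m)$ is $C$-Lipschitz in $\xi^\circ$, so its variance is $O(\sigma^2)$.

It remains to bound the mean. Varying $H$ in (11) and using shift invariance shows that the translational component of $\mathbb E\Phi_e^\infty$ is zero. The rotational components have size $O(\sigma)$, and they cancel against $\mathbb EA^\infty$ at interior nodes. Thus $\mathbb E\ell(z')$ is a sum of terms $O(\sigma|\omega_i'|)$ over the remaining nodes, and $\|\mathbb E\ell\|^2_{*,r}\lesssim\sigma^2r^{d-1}$. The unrestricted case is the same. ∎

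For $z^\infty$ we have $\eta^\circ\le\|\ell\|_*$. So Theorem 2, (13) and Lemma 3 give
$$\mathbb E[J(\hat x(z^\infty))-p_4^*]\lesssim ne^{-c/\sigma^2}+\sigma^2s^{d-1}.\tag{14}$$
This proves part (ii).

### C.3 Regularity up to the boundary

**Lemma 4.** *Let $\Omega$ be $C^1$. There are $\theta\le1/16$, $r_0$ and $C$ such that, for every node $x$, every $z$ and $r_0\le r\le s/r_0$,*
$$\|Dz\|^2_{\theta r}\le\theta^{d-1/2}\|Dz\|_r^2+C\|\mathcal A(z,\cdot)\|_{*,r}^2 .$$

*Proof.* We first prove a Caccioppoli inequality at radius $\varrho=\theta r$. Subtract any constant $v_0$ from $v$. Let $\chi$ be a cutoff equal to 1 on $B_{\varrho+1}(x)$, supported in $B_{2\varrho}(x)$, with slope $O(1/\varrho)$. On each edge,
$$|BD(\chi z)|^2-BDz\cdot BD(\chi^2z)=(\Delta\chi)^2\big(|z_j|^2-BDz\cdot z_j\big).$$
For large $r_0$, the field $\chi z$ vanishes on half of the nodes. So (10) holds for it without the mean term. It follows that
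$$\|Dz\|^2_\varrho\lesssim\varrho^{-2}\Big(\sum_{p_i\in B_{2\varrho+1}(x)}|v_i-v_0|^2+\|Dz\|_{3\varrho}^2\Big)+\|\mathcal A(z,\cdot)\|^2_{*,r}.\tag{15}$$

Suppose the lemma fails for a given $\theta$. Then there is a sequence with $r\to\infty$ and $s/r\to\infty$ along which
$$\|Dz\|_r^2=r^d,\qquad\|\mathcal A(z,\cdot)\|_{*,r}^2=o(r^d),\qquad\|Dz\|^2_{\theta r}>\theta^{d-1/2}r^d .$$
Along a subsequence, the domains $(s\Omega-x)/r$ converge locally in $C^1$ to a set $\mathbb H$. This set is a half-space or $\mathbb R^d$, and its closure contains 0.

Interpolate $v$ multilinearly, and consider $r^{-1}v(x+r\,\cdot)$. Subtract a constant and extend by reflection across the boundary. These functions are bounded in $H^1(B_{1/2})$. A subsequence converges to some $V$, weakly in $H^1$ and strongly in $L^2$. The rescaled fields $\omega$ converge weakly in $L^2$ to some $W$.

Test against $z'=(W'(y),rV'(y))$, where $y=(p-x)/r$ and $W',V'\in C_c^\infty(B_{1/2})$ with $W'$ skew. The terms containing $\Delta\omega'$ contribute $o(r^d)$, and so do the $O(r^{d-1})$ boundary nodes. In the limit,
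$$\int_{\mathbb H}\langle\nabla V-W,\nabla V'-W'\rangle=0 .$$
Thus $W=\operatorname{skew}\nabla V$, and $V$ solves the traction-free system of linear elasticity in $\mathbb H\cap B_{1/2}$. By regularity for this constant-coefficient problem [23], $|\nabla V|\le C$ on $\mathbb H\cap B_{1/4}$, with $C$ independent of $\theta$.

The sum in (15) is bounded by a constant times the corresponding integral over $s\Omega\cap B_{3\varrho}(x)$ plus $O(r^d)$. Strong convergence therefore gives $\limsup r^{-d}\|Dz\|^2_{\theta r}\le C'\theta^d$, with $C'$ independent of $\theta$. This is a contradiction when $C'\theta^{1/2}<1$. ∎

### C.4 Proof of part (i)

Solve (11) on the map, with $\mathcal U=\{Dz:\sum\omega_i=0\}$. For this solution $u=Dz$ we have $\eta^\circ=0$. We must prove (12).

Put $w=z-z^\infty$. Subtracting the two equations gives a skew matrix $A$ such that, for all $z'$,
$$\mathcal A(w,z')=\Big\langle A,\sum_i\omega_i'\Big\rangle-\ell(z')-\langle\Psi^\circ(u,\xi^\circ)-\Psi^\circ(u^\infty,\xi^\circ),Dz'\rangle.\tag{16}$$
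The choice $z'=(A,Ap)$ has $BDz'=0$. It gives $\sqrt n|A|\lesssim\|\ell\|_*+\delta\|Dw\|$.

Let $\bar\omega^\infty$ be the mean of $\omega^\infty$ over the map. It is centred, by shift invariance, and $Cn^{-1/2}$-Lipschitz in $\xi^\circ$. So $n\,\mathbb E|\bar\omega^\infty|^2\lesssim\sigma^2$. Taking $z'=w$ in (16), and using (10) and Lemma 3,
$$\mathbb E\|Dw\|^2+n\,\mathbb E|A|^2\lesssim\sigma^2s^{d-1}.\tag{17}$$

By (16), (17) and Lemma 3, for $1\le r\le s$,
$$\mathbb E\|\mathcal A(w,\cdot)\|^2_{*,r}\lesssim\delta^2\,\mathbb E\|Dw\|_r^2+\sigma^2r^{d-1}.$$
Let $\psi(r)=r^{1-d}\,\mathbb E\|Dw\|_r^2$. For small $\delta$, Lemma 4 gives
$$\psi(\theta r)\le\tfrac12\psi(r)+C\sigma^2\qquad(r_0\le r\le s/r_0).$$
By (17), $\psi(s/r_0)\lesssim\sigma^2$. Iterating down to a bounded radius gives $\mathbb E|(Dw)_e|^2\lesssim\sigma^2$ at every edge. If $s<r_0^2$, this follows directly from (17). So (12) holds for $u=u^\infty+Dw$.

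By (13), $\mathbb E\Gamma\lesssim ne^{-c/\sigma^2}$, and $\Gamma=0$ when no edge is bad. Also $\mathbb EJ(\hat x(z))\lesssim n$. Corollary 1, Cauchy–Schwarz and a union bound finish the proof. ∎

## Appendix D. Proof of Theorem 4

We wrinkle a nearly optimal estimate into extra dimensions, so that it absorbs part of the long-wavelength noise. In this appendix the constants do not depend on $\delta$, except for $\sigma_0$ and those in exponentially small terms.

**Step 1: self-balanced noise directions.** Fix a radial $\varphi\in C_c^\infty(B_{1/4})$ with a nondegenerate maximum at 0 and $\int\nabla\varphi\nabla\varphi^{\mathsf T}=I$. Put $\alpha=\varphi_{12}^2-\varphi_{11}\varphi_{22}$, where subscripts denote derivatives. Let $\Sigma$ be the symmetric matrix field whose only nonzero entries are
$$\Sigma_{11}=\alpha_{22},\qquad\Sigma_{22}=\alpha_{11},\qquad\Sigma_{12}=\Sigma_{21}=-\alpha_{12}.$$
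Integration by parts gives
$$\int\nabla\varphi^{\mathsf T}\Sigma\,\nabla\varphi=2\int\alpha^2>0.\tag{18}$$

Let $L$ be large, with $s\ge CL$. Choose $m\asymp n/L^d$ disjoint boxes of side $L$ inside $s\Omega$, centred at nodes $p_b$. In box $b$, define a matrix field by the same formulas, applying backward differences to $L^2\alpha((p-p_b)/L)$. Assign its $k$-th column at node $i$ to the edge leaving $i$ in direction $\mathbf e_k$, and normalize in $\ell^2$.

This gives orthonormal edge fields $\zeta_b$. The matrix field is symmetric and has zero backward divergence, so $(0,\zeta_b)\perp BDz$ for every $z$.

Write $\xi^\tau=\xi_0+\sum_b\lambda_b\zeta_b$, where the $\lambda_b\sim\mathcal N(0,\sigma^2)$ are independent of each other and of all other noise. Obtain $\xi'$ from $\xi$ by replacing $\lambda$ with an independent copy $\lambda'$. Let $\hat x,\hat x'$ be the estimates of Section C.2 for $\xi,\xi'$, with fields $u,u'$. By the Lipschitz bound after (11), $\|u-u'\|\lesssim\delta|\lambda-\lambda'|$.

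The objective $J$ always uses the data $\xi$. Put $\gamma_e(x)=R_i^{\mathsf T}\Delta t_e$. The estimate $\hat x'$ is independent of $\lambda$, and $\hat x$ is independent of $\lambda'$. Since $(\hat x,\xi)$ and $(\hat x',\xi')$ have the same law,
$$\mathbb EJ(\hat x')-\mathbb EJ(\hat x)=2\,\mathbb E\Big\langle\gamma(\hat x')-\gamma(\hat x),\sum_b\lambda_b'\zeta_b\Big\rangle\le C\delta\sigma^2m+Cne^{-c/\sigma^2}.\tag{19}$$
Here we used $|\gamma_e(\hat x')-\gamma_e(\hat x)|\lesssim|u_e-u_e'|+|u_e|\mathbf 1_{|u_e|>1}$.

**Step 2: wrinkles.** Write $\hat x'=(y,\hat R)$ and $a_e=\Delta y_e$. For $q\in\mathbb R^d$ put
$$\phi_i(q)=L\varphi((y_i-q)/L),\qquad w_i(q)=\nabla\varphi((y_i-q)/L).$$
Given a small $\vartheta>0$ and a function $|g|\le1$, let $d\nu=\vartheta(1+g(q))L^{-d}dq$ and $W_i=\int w_iw_i^{\mathsf T}d\nu$. In the space $\mathbb R^d\oplus L^2(\nu)$ define
$$Y_i=\begin{pmatrix}(I-W_i)^{1/2}\\ w_i^{\mathsf T}\end{pmatrix}\hat R_i,\qquad T_i=\begin{pmatrix}\sqrt{1-\vartheta}\;y_i\\ \phi_i\end{pmatrix}.$$
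These span a finite-dimensional space, and $Y_i^{\mathsf T}Y_i=I$. Hence $p^*_{\rm SDP}\le J(Y,T)$.

The cost of an edge is affine in the three quantities
$$\hat R_iY_i^{\mathsf T}Y_j\hat R_j^{\mathsf T},\qquad|\Delta T_e|^2,\qquad\hat R_iY_i^{\mathsf T}\Delta T_e .$$
They equal $I$, $|a_e|^2$ and $a_e$ respectively, plus terms linear in $g$, plus $O\big((\vartheta^2+\vartheta L^{-2})(1+|a_e|)^4\big)$. To check this, expand the square roots to first order. The integrals against $dq$ are values and derivatives of the autocorrelation of $\varphi$ at $a_e/L$. That function is even and has Hessian $-I$ at 0, which gives the stated error.

For the third quantity, the term linear in $g$ is
$$\vartheta L^{-d}\int g\,\Big(w_i\Delta\phi_e-\tfrac12w_iw_i^{\mathsf T}a_e\Big)\,dq.\tag{20}$$

**Step 3: choosing $g$.** Fix a small $\epsilon>0$. Call box $b$ *good* if $|u'_e|\le\epsilon$ on all its edges and
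$$|(y_j-y_b)-(p_j-p_b)|\le\epsilon|p_j-p_b|\quad\text{for all nodes }j .$$
The vector on the left is a sum of increments along a path of length $l\asymp|p_j-p_b|$. Its mean is $O(\sigma l)$ and its Lipschitz constant is $O(\sqrt l)$. We will take $L$ polynomial in $1/\sigma$. Then (9) and a union bound show that each box is good with probability at least $1/2$ for small $\sigma$.

The balls $B_{\epsilon L}(y_b)$ of good boxes are disjoint. Set $g=\operatorname{sign}\lambda_b$ on each of them, and $g=0$ elsewhere.

Condition on everything except $\lambda$. Then $g$ has mean zero. So the terms linear in $g$ vanish in expectation, except for the product of (20) with $\sum_b\lambda_b\zeta_b$. That product contributes
$$-2\sqrt{2/\pi}\,\sigma\vartheta L^{-d}\sum_{b\text{ good}}\int_{B_{\epsilon L}(y_b)}\sum_e(\hat R_i\zeta_{b,e})\cdot\Big(w_i\Delta\phi_e-\tfrac12w_iw_i^{\mathsf T}a_e\Big)\,dq .$$
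On a good box, $\hat R_i=I+O(\epsilon)$ and $a_e=\mathbf e_k+O(\epsilon)$. Also $w_i=\nabla\varphi((p_i-p_b)/L)+O(\epsilon)$ and $\Delta\phi_e=w_i\cdot a_e+O(1/L)$. By (18), the inner sum is $L^{d/2}(c_0+O(\epsilon+1/L))$ for a constant $c_0>0$. Fixing $\epsilon$ small, we conclude that
$$\mathbb E\,p^*_{\rm SDP}\le\mathbb EJ(\hat x')+n\big(C\vartheta^2+C\vartheta L^{-2}-c_1\vartheta\sigma L^{-d/2}\big).$$

Take $L=C_1\sigma^{-2/(4-d)}$ with $C_1$ large, and $\vartheta=c_2\sigma L^{-d/2}$ with $c_2$ small. The last term is then at most $-c_3\sigma^2n/L^d$. Choose $\delta$ so that the first error in (19) is at most half of this gain. With (14),
$$\mathbb E[p^*_4-p^*_{\rm SDP}]\ge\tfrac12c_3\sigma^2n/L^d-Cne^{-c/\sigma^2}-C\sigma^2s^{d-1}.$$
For $\sigma\le\sigma_0$ and $s\ge CL^d$ the first term dominates. Since $\sigma^2/L^d\asymp\sigma^{8/(4-d)}$ and $p_4^*\le p^*_{\rm MLE}$, the theorem follows. ∎
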